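# Gradient noise compensates negative curvature: dimension-free uniform stability of non-convex SGD and of its diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the dataset-dependent noise of SGD can replace convexity in a stability analysis. We only require a lower bound on the Hessian plus a multiple of the noise covariance, whose rank may be far below the dimension. For smooth quasi-convex losses and Poisson batches, this holds on every dataset. With any positive weight decay and a small learning rate $\eta$, the SGD diffusion is then uniformly $O(1/n)$-stable at all times and in every dimension, and so is SGD with randomized step lengths. Without weight decay, the worst-case stability of the diffusion at time $T$ in the multi-pass regime is $\min\{1,T^{5/2}/(n\sqrt\eta)\}$ up to logarithms, and plain SGD also obeys a polynomial bound. On the same class, gradient flow can become unstable in time $O(\log n)$ and have a generalization gap of order $n^{-1/2}$.

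*Keywords:* Algorithmic stability; stochastic gradient descent; degenerate diffusions; quasi-convexity.
*AMS Subject Classification 2010:* 60H10, 68T05, 90C26.

## 1 Introduction

A learning algorithm generalizes if its expected loss barely changes when one of its $n$ training samples is replaced [1]. Hardt, Recht and Singer [9] showed that for SGD on smooth convex losses this change is $O(T/n)$, where $T$ is the sum of the step sizes. Without convexity their recursion grows exponentially in $T$, and refinements such as [13, 15] use decaying step sizes to contain it.

Much better non-convex bounds are known when Gaussian noise is injected in every direction. Mou, Wang, Zhai and Zheng [18] obtain $O(\sqrt T/n)$. Farghly and Rebeschini [4] and Zhu, Gürbüzbalaban, Raj and Şimşekli [20] obtain time-uniform stability under dissipativity. Harel et al. [10] prove a time-uniform gap of order $n^{-1/2}$ for dynamics with a Gibbs equilibrium. The noise of SGD itself is of a different kind. It lies in the span of the $n$ sample gradients, so it is degenerate in every over-parameterized model.

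Morlando [17] analyzed the diffusion model of SGD [14] with this degenerate noise, using one Brownian motion per sample. Under strong convexity he obtained a time-uniform bound of order $1/n+\sqrt{\eta/n}$, and under negative curvature a bound exponential in $T$. In both, the noise is a cost. He left open the time-uniform non-convex case, the rate $1/n$, and statements about the SGD iterates.

We address these questions by showing that negative curvature is harmless in the directions in which the gradients fluctuate. Our main class of examples consists of the smooth quasi-convex losses, such as the sigmoid, Cauchy and Welsch losses. Their empirical risks can have many local minima. For this class we prove the following, with constants independent of the dimension.

1. With any positive weight decay, the diffusion for Poisson batches is $O(1/n)$-stable at all times, on every dataset. The same holds for SGD with an arbitrarily small random perturbation of its step lengths (Corollary 2).
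2. Without weight decay, the diffusion and plain SGD have stability polynomial in $T$ (Corollary 1). The rate $T^{5/2}/(n\sqrt\eta)$ is sharp up to logarithms (Theorem 3). At a fixed horizon it improves as the learning rate grows.
3. Both conclusions fail for gradient flow (Theorem 3), so the noise is their cause.

The tools come from the theory of degenerate diffusions. Damping unstable directions by a shift of the noise is the idea behind asymptotic and generalized couplings [2, 7, 8]. Our derivative estimates are of Bismut–Elworthy–Li type [3] and use a quasiderivative in the sense of Krylov [11]. To our knowledge, the link between quasi-convexity and the gradient covariance, the resulting stability bounds, and their sharpness are new. For plain SGD, which has no Gaussian variable to shift, we tilt the sampling probabilities instead.

## 2 Setting and assumptions

The loss is $l(w,z)=l_0(w,z)+\frac{\mu_0}2\|w\|^2$ on $\mathbb R^d$, with $\mu_0\ge0$. For a dataset $S=(z_1,\dots,z_n)$, let $\hat R_S$ be the empirical risk, $g_j=\nabla l_0(\cdot,z_j)$ and $\bar g=\frac1n\sum_jg_j$. Datasets differing in one sample are *adjacent*. The diffusion is

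$$dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t,\qquad \Sigma_S=n^{-1/2}\,[\,g_1-\vartheta\bar g,\dots,g_n-\vartheta\bar g\,],\tag{1}$$

where $B$ is an $n$-dimensional Brownian motion and $\vartheta\in\{0,1\}$. Put

$$C_S=\Sigma_S\Sigma_S^\top=\tfrac1n\textstyle\sum_jg_jg_j^\top-\vartheta\,\bar g\bar g^\top .$$

The value $\vartheta=1$ models batches of fixed size, as in [17]. The value $\vartheta=0$ models batches of Poisson size. A mean batch size $b$ is absorbed by reading $\eta/b$ for $\eta$.

The discrete algorithm is

$$w_{k+1}=(1-\eta\mu_0)w_k-\eta(1+s\xi_k)\,g_{j_k}(w_k),\tag{2}$$

with independent uniform indices $j_k$ and independent standard normal scalars $\xi_k$. For $s=0$ this is *plain SGD*. For $0<s\le1$ only the step length is randomized; a similar device appears in [19] for another purpose. After $K$ steps the time is $T=\eta K$. For both dynamics, $m=T/(\eta n)$ is the number of passes over the data.

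### 2.1 Assumptions

**Assumption 1.** Each $l_0(\cdot,z)$ is smooth, and its derivatives of every positive order are bounded. The first three are bounded in operator norm by $\rho,\ell,M>0$, uniformly in $z$.

This assumption is in force throughout. Only $\rho,\ell,M$ enter the estimates. We write $L=(\ell+\mu_0)^2+M\rho$ and $x_-=\max(-x,0)$. The letters $C,c$ denote positive absolute constants.

Centering multiplies $\Sigma_S$ on the right by an orthogonal projection. Hence, with subscripts $v$ denoting directional derivatives,

$$\|\Sigma\|_F\le\rho,\qquad\|\Sigma_v\|_F\le\ell\|v\|,\qquad\|\Sigma_{vv}\|_F\le M\|v\|^2 .$$

For adjacent datasets, with $\|\cdot\|_1$ the trace norm,

$$\|\nabla\hat R_S-\nabla\hat R_{S'}\|\le\frac{2\rho}n,\qquad\|C_S-C_{S'}\|_1\le\frac{2\rho^2}{n}+\frac{4\rho^2}{n}=\frac{6\rho^2}n.\tag{3}$$

**Definition 1** (Noise-compensated monotonicity). Let $\mu\in\mathbb R$ and $\Lambda>0$. A dataset $S$ satisfies $\mathrm N(\mu,\Lambda)$ if, for all $x,y$ and $\Delta=x-y$,

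$$\langle\Delta,\nabla\hat R_S(x)-\nabla\hat R_S(y)\rangle+\Lambda\,q_S(x,y)\ge\mu\|\Delta\|^2,\qquad q_S(x,y):=\Delta^\top\big(C_S(x)+C_S(y)\big)\Delta .$$

Dropping the term $\Lambda q_S$ gives the monotonicity assumption of [17]. Letting $y\to x$ gives

$$\nabla^2\hat R_S+2\Lambda C_S\succeq\mu I.\tag{4}$$

**Definition 2** (Uniform stability in law). Let $\mathcal F_1$ be the class of 1-Lipschitz functions on $\mathbb R^d$, and let $\mathcal F_2\subset\mathcal F_1$ consist of those with 1-Lipschitz gradient. Let $w,w'$ be the states at time $T$ on adjacent datasets, from a common initial point. Then $\beta_n^{(r)}(T)$ is the supremum of $|\mathbb Ef(w)-\mathbb Ef(w')|$ over all such datasets and initial points, and all $f\in\mathcal F_r$ with values in $[0,1]$.

This is the notion of [9], taken over a class of test losses. It does not prescribe a coupling.

Let $\nu$ be the smallest nonnegative number such that

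$$v^\top\nabla^2l_0(w,z)\,v\ge-\nu\|v\|^2\quad\text{whenever}\quad\langle\nabla l_0(w,z),v\rangle=0 .$$

A quasi-convex function has no strict local maximum on any line. Therefore $\nu=0$ for quasi-convex losses, however negative their Hessians are.

**Proposition 1.**

(i) *Suppose $\nabla^2l_0+\Lambda\nabla l_0\nabla l_0^\top\succeq-\gamma I$ everywhere, with $\gamma\ge0$. Then, for $\vartheta=0$, every dataset satisfies $\mathrm N(\mu_0-\gamma,\Lambda)$.*

(ii) *For $\vartheta=0$ and every $\gamma>0$, every dataset satisfies $\mathrm N(\mu_0-\nu-\gamma,\,M^2/\gamma^3)$.*

(iii) *For either $\vartheta$, a dataset with $C_S\succeq\lambda I$ everywhere, $\lambda>0$, satisfies $\mathrm N(\mu_0,\ell/(2\lambda))$.*

*Proof.* (i) The function $\phi(t)=\langle\nabla l_0(y+t\Delta,z),\Delta\rangle$ satisfies $\phi'\ge-\gamma\|\Delta\|^2-\Lambda\phi^2$. If $\phi(0)>\phi(1)$, there is a subinterval of $[0,1]$ on which $\phi$ passes from $\phi(0)$ to $\phi(1)$ while staying between these values. Integrating over it gives

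$$\phi(1)-\phi(0)\ge-\gamma\|\Delta\|^2-\Lambda\big(\phi(0)^2+\phi(1)^2\big).$$

The inequality is trivial if $\phi(0)\le\phi(1)$. Now average over the samples.

(ii) We adapt the argument for Glaeser's inequality [6]. Let $\|v\|=1$ and $\phi(t)=\langle\nabla l_0(w+tv,z),v\rangle$. Suppose $\phi'(0)=-\nu-h$ with $h>0$. For $|t|<h/M$ we have $\phi'(t)\le-\nu-h+M|t|<-\nu$, so $\phi$ has no zero in this interval. It decreases by at least $h^2/(2M)$ on each half of the interval, so $|\phi(0)|\ge h^2/(2M)$. By Young's inequality,

$$h\le\gamma+\frac{h^4}{4\gamma^3}\le\gamma+\frac{M^2}{\gamma^3}\phi(0)^2 .$$

Thus (i) applies with $\nu+\gamma$ in place of $\gamma$.

(iii) Here $\Lambda q_S\ge\ell\|\Delta\|^2$. □

The next lemma is a version of the weak Harris theorem of [8]. We prove it in order to track the constants. Let $(w_t)$ be a Markov process on $\mathbb R^d$ with semigroup $P_t$, where $t\in[0,\infty)$ or $t\in\eta\mathbb N$. Put $\sigma(f)=\sup_{t,w_0}\sqrt{\operatorname{Var}f(w_t)}$.

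**Lemma 1.** *Suppose that $\lambda,\alpha,D>0$ satisfy the following for every $t$.*

- (P1) *$\operatorname{Lip}(P_tf)\le e^{-\lambda t}\operatorname{Lip}f+\alpha\,\sigma(f)$ for all Lipschitz $f$.*
- (P2) *There is a number $c_t\in[0,e^{-\lambda t}]$ with $\mathbb E\|w_t-c_tw_0\|^2\le D^2$ for all $w_0$.*
- (P3) *For all $x_1,x_2$, with $r=\|x_1-x_2\|$, there are random vectors $X_1,X_2$ and positive random variables $\mathcal E_1,\mathcal E_2$ such that $\mathbb E[\mathcal E_i\phi(X_i)]\le P_t\phi(x_i)$ for all $\phi\ge0$, and*
$$\mathbb E\|X_1-X_2\|\le e^{-\lambda t}r,\qquad\mathbb E\big(|\log\mathcal E_1|+|\log\mathcal E_2|\big)\le(1+\alpha r)^2 .$$

*Let $p=\frac12e^{-4(1+8\alpha D)^2}$, and let $t_0$ be a time with $e^{-\lambda t_0}\le\min\{\frac14,\frac1{512\alpha D}\}$. Then*

$$\operatorname{Lip}(P_tf)\le(1+\alpha D)\Big(1+\frac{64\alpha D}p\Big)\Big(1-\frac p4\Big)^{\lfloor t/t_0\rfloor}\operatorname{Lip}f .$$

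*Proof.* Put $A=8\alpha$, $\varepsilon=p/(8D)$ and $\omega(r)=\min(Ar,1)+\varepsilon r$. Define the seminorm $[f]=\sup_{x\ne y}|f(x)-f(y)|/\omega(\|x-y\|)$. We show that $[f]\le1$ implies $[P_{t_0}f]\le1-p/4$, by considering two points at distance $r$.

Suppose $r\le1/A$. If $\tilde w_t$ is an independent copy of $w_t$, then (P2) gives

$$\operatorname{Var}f(w_t)\le\tfrac12\mathbb E(1+\varepsilon\|w_t-\tilde w_t\|)^2\le1+2\varepsilon^2D^2\le4 .$$

By (P1), $\operatorname{Lip}(P_{t_0}f)\le(A+\varepsilon)/4+2\alpha\le(A+\varepsilon)/2$. So the increment of $P_{t_0}f$ is at most $\omega(r)/2$.

Suppose $r>1/A$, so that $\omega(r)=1+\varepsilon r$. By (P2), the mean distance at time $t_0$ is at most $r/4+2D$ under any coupling of the two laws. If $r>8D$, then $\varepsilon r>p$, and the increment is at most $1+\varepsilon r/2\le(1-p/4)\omega(r)$.

It remains to treat $1/A<r\le8D$. By (P3) and Markov's inequality, there is an event $\Omega$ of probability at least $1/2$ on which $\|X_1-X_2\|\le1/(2A)$ and $\mathcal E_1,\mathcal E_2\ge2p$. The marginals of the measure $2p\,\mathbb P(\{(X_1,X_2)\in\cdot\}\cap\Omega)$ are dominated by the two laws, so it extends to a coupling of them. Under this coupling the mean of $\omega$ is at most

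$$1-p/2+\varepsilon(r/4+2D)\le(1-p/4)\,\omega(r).$$

To conclude, use $\varepsilon[f]\le\operatorname{Lip}f\le(A+\varepsilon)[f]$. For the time left over after the last multiple of $t_0$, use (P1) with $\sigma(f)\le D\operatorname{Lip}f$. □

### 2.2 Main results

Put

$$a=\sqrt{\Lambda/\eta},\qquad\Theta=\frac{\rho T}n(1+a).$$

Only one of the two datasets has to satisfy the condition in the following theorems.

**Theorem 1** (The diffusion). *Let $w_t,w_t'$ solve (1), for either $\vartheta$, on adjacent datasets $S,S'$ from the same point. Assume that $S$ satisfies $\mathrm N(\mu,\Lambda)$.*

(i) *If $\mu_-T\le1$ and $\eta LT\le1$, then for all $f\in\mathcal F_2$ with values in $[0,1]$,*
$$|\mathbb Ef(w_T)-\mathbb Ef(w_T')|\le C\,(\Theta+\Theta^2/m).$$

(ii) *If $0<\mu\le\mu_0$ and $2\eta L\le\mu$, then for all $f\in\mathcal F_2$,*
$$\sup_{T\ge0}|\mathbb Ef(w_T)-\mathbb Ef(w_T')|\le\Gamma/n .$$
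*The constant $\Gamma$ depends only on $\rho,\ell,M,\mu_0,\mu,\Lambda,\eta$, and $\log\Gamma=O(1/\eta)$ as $\eta\to0$.*

*Proof.* *Step 0: reduction to derivative bounds.* By mollification we may take $f$ smooth, with bounded derivatives of every positive order. Let $P_t$ and $\mathscr L_S$ be the semigroup and generator on $S$, and let $u_t=P_tf$. For such $f$ and such coefficients, $u$ is smooth in space, its space derivatives of positive order are bounded on bounded time intervals, and $\partial_tu=\mathscr L_Su$. No ellipticity is needed for this [12]. Itô's formula for $u_{T-t}(w_t')$ and (3) give

$$|\mathbb Ef(w_T)-\mathbb Ef(w'_T)|\le\frac1n\int_0^T\big(2\rho\|\nabla u_t\|_\infty+3\eta\rho^2\|\nabla^2u_t\|_\infty\big)\,dt.\tag{5}$$

*Step 1: a damped tangent process.* Fix $t$ and an arbitrary initial point. Write $H=\nabla^2\hat R_S$ and $\kappa=\mu-\eta\ell^2/2$. Along $(w_r)_{r\le t}$, solve

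$$dJ=-(H+4\Lambda C_S)J\,dr+\sqrt\eta\,\Sigma_J\,dB,\qquad\|J_0\|=1,$$

and set $h=\Sigma^\top J$. This linear equation has bounded coefficients. So $J$ has all moments, and the stochastic integrals below are martingales. By (4), the drifts of $\|J\|^2$ and $\|J\|^4$ are at most

$$-2\kappa\|J\|^2-4\Lambda\|h\|^2\qquad\text{and}\qquad(6\eta\ell^2-4\mu)\|J\|^4-8\Lambda\|J\|^2\|h\|^2,$$

respectively. The first bound gives

$$\mathbb E\|J_r\|^2\le e^{-2\kappa r},\qquad4\Lambda\,\mathbb E\int_0^t\|h\|^2dr\le e^{2\kappa_-t}.\tag{6}$$

If $\mu_-t\le1$ and $\eta Lt\le1$, the second gives

$$\Lambda\,\mathbb E\int_0^t\|J\|^2\|h\|^2dr\le C.\tag{7}$$

*Step 2: the first derivative.* Below, $u$ and its derivatives are evaluated at $(t-r,w_r)$. The Itô isometry gives

$$\eta\,\mathbb E\int_0^t\|\Sigma^\top\nabla u\|^2dr=\operatorname{Var}f(w_t)\le\sigma(f)^2.\tag{8}$$

Differentiating the Kolmogorov equation in a fixed direction $v$ yields

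$$(\partial_t-\mathscr L_S)u_v=-\langle Hv,\nabla u\rangle+\eta\langle\Sigma_v,\nabla^2u\,\Sigma\rangle_F .$$

Put $Y=\langle\nabla u,J\rangle$ and $\zeta=\Sigma^\top\nabla^2u\,J$. Itô's formula then gives

$$dY=-4\Lambda\langle\Sigma^\top\nabla u,h\rangle\,dr+\sqrt\eta\,\langle\zeta+\Sigma_J^\top\nabla u,dB\rangle.\tag{9}$$

Take expectations and apply the Cauchy–Schwarz inequality with (6) and (8). For all $t$ we get

$$\|\nabla u_t\|_\infty\le e^{-\kappa t}\|\nabla f\|_\infty+2a\,e^{\kappa_-t}\sigma(f).\tag{10}$$

*Step 3: the second derivative.* Assume $\mu_-t\le1$ and $\eta Lt\le1$, and put $G=\|\nabla f\|_\infty+a\sigma(f)$. By (10), $\|\nabla u\|\le CG$ up to time $t$. Apply Itô's formula to $Y^2$ and use (6)–(9):

$$\eta\,\mathbb E\int_0^t\|\zeta+\Sigma_J^\top\nabla u\|^2dr\le\mathbb EY_t^2+C\Lambda G\,\mathbb E\int_0^t\|J\|\,\|h\|\,\|\Sigma^\top\nabla u\|\,dr\le CG^2 .$$

Also $\eta\,\mathbb E\int_0^t\|\Sigma_J^\top\nabla u\|^2dr\le C\eta\ell^2tG^2\le CG^2$. Hence

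$$\eta\,\mathbb E\int_0^t\|\zeta\|^2dr\le CG^2.\tag{11}$$

A second differentiation of the Kolmogorov equation gives

$$\begin{aligned}(\partial_t-\mathscr L_S)u_{vv}={}&-2\langle Hv,\nabla u_v\rangle+2\eta\langle\Sigma_v,\nabla^2u_v\,\Sigma\rangle_F+\eta\langle\Sigma_v,\nabla^2u\,\Sigma_v\rangle_F\\&-\nabla^3\hat R_S[v,v,\nabla u]+\eta\langle\Sigma_{vv},\nabla^2u\,\Sigma\rangle_F .\end{aligned}$$

In Itô's formula for $J^\top\nabla^2u\,J$, the three terms of the first line cancel. The remaining drift is

$$\nabla^3\hat R_S[J,J,\nabla u]-\eta\langle\Sigma_{JJ},\nabla^2u\,\Sigma\rangle_F-8\Lambda\langle\zeta,h\rangle .$$

Let $Q(t)=\|\nabla^2u_t\|_\infty$. Taking expectations and using (6) and (11),

$$Q(t)\le e^{-2\kappa t}Q(0)+C(a+Mt)G+\eta M\rho\int_0^te^{-2\kappa(t-r)}Q(r)\,dr .$$

The same inequality holds at all earlier times. Since $\eta M\rho t\le1$, Gronwall's lemma for $e^{2\kappa r}Q(r)$ yields

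$$Q(t)\le e^{1-2\kappa t}Q(0)+C(a+Mt)G.\tag{12}$$

*Step 4: proof of (i).* Here $\sigma(f)\le1/2$. For $t\le T$, (10) and (12) give $\|\nabla u_t\|_\infty\le C(1+a)$ and $Q(t)\le C(1+a+MT)(1+a)$. Insert these in (5), and use $\eta\rho MT\le1$ and $\eta\rho(1+a)=\Theta/m$.

*Step 5: proof of (ii).* Now $\kappa\ge3\mu/4$ and $\eta\mu_0\le1/2$. We verify the hypotheses of Lemma 1 with $\lambda=\mu/2$, $\alpha=2a$ and $D=2\rho/\mu_0$. Property (P1) follows from (10) by mollification. For (P2), variation of constants bounds the $L^2$ norm of $w_t-e^{-\mu_0t}w_0$ by $\rho/\mu_0+\rho\sqrt{\eta/(2\mu_0)}\le D$.

For (P3), let $X_i$ solve (1) on $S$ from $x_i$, with $dB$ replaced by $dB+h_i\,dt$, where

$$\Delta=X_1-X_2,\qquad h_1=-\frac{2\Lambda}{\sqrt\eta}\Sigma(X_1)^\top\Delta,\qquad h_2=\frac{2\Lambda}{\sqrt\eta}\Sigma(X_2)^\top\Delta .$$

This system has locally Lipschitz coefficients of linear growth. By $\mathrm N(\mu,\Lambda)$, the drift of $\|\Delta\|^2$ is at most $-2\kappa\|\Delta\|^2-2\Lambda q_S(X_1,X_2)$. With $r=\|x_1-x_2\|$, it follows that $\mathbb E\|\Delta_t\|\le e^{-\kappa t}r$ and

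$$\mathcal I:=\mathbb E\int_0^t(\|h_1\|^2+\|h_2\|^2)\le2a^2r^2 .$$

Let $\mathcal E_i=\exp(-\int_0^t\langle h_i,dB\rangle-\frac12\int_0^t\|h_i\|^2)$. Switch the control off when its energy reaches a given level, apply Girsanov's theorem, and let the level tend to infinity. Fatou's lemma gives $\mathbb E[\mathcal E_i\phi(X_i(t))]\le P_t\phi(x_i)$ for $\phi\ge0$. Finally,

$$\mathbb E(|\log\mathcal E_1|+|\log\mathcal E_2|)\le\sqrt{2\mathcal I}+\mathcal I/2\le(1+\alpha r)^2\quad\text{whenever }\mathcal I\le2\alpha^2r^2.\tag{13}$$

Lemma 1 now shows that $\|\nabla u_t\|_\infty$ decays exponentially. Apply (12) over the time $\tau=2/\mu$, with $u_t$ in place of $f$:

$$Q(t+\tau)\le e^{-2}Q(t)+C(a+M\tau)(1+aD)\|\nabla u_t\|_\infty .$$

Inequality (12) also bounds $Q$ on $[0,\tau]$. Hence both terms in (5) are integrable over $[0,\infty)$. For fixed values of the other parameters, the resulting constant is at most $p^{-2}$ times a polynomial in $1/\eta$, and $\log(1/p)=O(1/\eta)$. □

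**Theorem 2** (The iterates). *Let $w_k,w_k'$ follow (2) on adjacent datasets $S,S'$ from the same point.*

(i) (Plain SGD.) *Let $s=0$, and let $S$ satisfy $\mathrm N(\mu,\Lambda)$ with $\vartheta=1$. If $\mu_-T\le1$ and $\eta LT\le1$, then for all $f\in\mathcal F_1$ with values in $[0,1]$,*
$$|\mathbb Ef(w_K)-\mathbb Ef(w_K')|\le C\,\Theta\Big(1+\frac1{\sqrt m}+\frac{\rho\sqrt{\Lambda T}}m\Big).$$

(ii) (Randomized step lengths.) *Let $0<s\le1$, and let $S$ satisfy $\mathrm N(\mu,\Lambda)$ with $\vartheta=0$. If $0<\mu\le\mu_0$, $6\eta L\le\mu$ and $24\eta\Lambda\rho^2\le1$, then*
$$\sup_{K\ge0}W_1\big(\operatorname{Law}(w_K),\operatorname{Law}(w_K')\big)\le\Gamma_s/n .$$
*The constant $\Gamma_s$ depends only on $s$ and the parameters listed in Theorem 1(ii), and $\log\Gamma_s=O(1/(s^2\eta))$.*

*Proof.* (i) Put

$$\delta^2=\frac{4\rho^2T^2}{n^2}+\frac{8\eta\rho^2T}n+64\eta^2\rho^4\Lambda T=\frac{\rho^2T^2}{n^2}\Big(4+\frac8m+\frac{64\rho^2\Lambda T}{m^2}\Big).$$

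It suffices to prove the bound $C(1+a)\delta$. Since $T\ge\eta$, we have $a\delta\ge8\eta\Lambda\rho^2$. We may therefore assume $64\eta\Lambda\rho^2\le1$, the claim being trivial otherwise.

*Step 1: tilted sampling.* We build a run $x_k$ on $S$ and a run $y_k$ on $S'$. Let $\Delta_k=x_k-y_k$ and $q_k=\Delta_k^\top C_S(x_k)\Delta_k$. Let $\tau$ be the first $k$ with $\|\Delta_k\|>1/a$. Given the past, the run $y$ always draws a uniform index. For $k<\tau$, the run $x$ draws $j$ with probability

$$\pi_k(j)=\frac1n\Big(1+4\Lambda\big\langle g_j(x_k)-\bar g(x_k),\Delta_k\big\rangle\Big),$$

and afterwards it draws uniformly. These weights are nonnegative because $8\Lambda\rho/a\le1$. We couple the two indices maximally, so they differ with probability at most $2\Lambda\sqrt{q_k}$. The tilt adds $4\Lambda C_S(x_k)\Delta_k$ to the mean gradient, and its $\chi^2$-divergence from the uniform law is $16\Lambda^2q_k$.

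*Step 2: the energy inequality.* Let $k<\tau$ and drop the subscript $k$. Since $\|\Sigma_S(y)^\top\Delta\|\le\sqrt q+\ell\|\Delta\|^2$, we have

$$\Lambda q_S(x,y)\le3\Lambda q+2\eta\ell^2\|\Delta\|^2 .$$

Write $\Delta_{k+1}=\Delta-\eta V$. Then $\|V\|\le(\ell+\mu_0)\|\Delta\|$, plus at most $2\rho$ if the indices differ or the replaced sample is drawn. Conditionally on the past, $\mathrm N(\mu,\Lambda)$ and (3) therefore give

$$\mathbb E\langle\Delta,V\rangle\ge\Lambda q-(\mu_-+2\eta\ell^2)\|\Delta\|^2-\frac{2\rho}n\|\Delta\|,\qquad\mathbb E\|V\|^2\le2L\|\Delta\|^2+8\rho^2\Big(2\Lambda\sqrt q+\frac1n\Big).$$

Use $16\eta^2\rho^2\Lambda\sqrt q\le\eta\Lambda q+64\eta^3\rho^4\Lambda$ and $4\rho\|\Delta\|/n\le\|\Delta\|^2/T+4\rho^2T/n^2$. The result is

$$\mathbb E\|\Delta_{k+1}\|^2+\eta\Lambda q_k\le(1+9/K)\|\Delta_k\|^2+\delta^2/K .$$

Iteration gives

$$\mathbb E\|\Delta_{K\wedge\tau}\|^2+\eta\Lambda\,\mathbb E\sum_{k<K\wedge\tau}q_k\le e^9\delta^2 .$$

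*Step 3: removing the tilt.* By the chain rule and convexity, the relative entropy of the index sequence of $x$ with respect to the uniform law is at most $16\Lambda^2\,\mathbb E\sum_{k<K\wedge\tau}q_k\le Ca^2\delta^2$. Pinsker's inequality gives $|\mathbb Ef(x_K)-\mathbb Ef(w_K)|\le Ca\delta$. The vector $y_K$ has the law of $w'_K$, and

$$\mathbb E|f(x_K)-f(y_K)|\le\mathbb P(\tau\le K)+\mathbb E\|\Delta_{K\wedge\tau}\|\le(1+a)\,\mathbb E\|\Delta_{K\wedge\tau}\|\le C(1+a)\delta .$$

(ii) We verify the hypotheses of Lemma 1 for the chain on $S$, with $\lambda=\mu/2$, $\alpha=3a/s$ and $D=2\rho/\mu_0$. The $L^2$ norm of $w_k-(1-\eta\mu_0)^kw_0$ is at most $\rho/\mu_0+\rho\sqrt{\eta/\mu_0}\le D$, which is (P2).

For (P3), run two copies $x,y$ with the same index $j$ and the same $\xi$. Put $\Delta=x-y$, $p_1=\langle g_j(x),\Delta\rangle$ and $p_2=\langle g_j(y),\Delta\rangle$. Shift $\xi$ by $2\Lambda p_1/s$ in the first copy and by $-2\Lambda p_2/s$ in the second. The next difference is $\Delta-\eta V$, where

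$$V=\mu_0\Delta+(1+s\xi)\big(g_j(x)-g_j(y)\big)+2\Lambda\big(p_1g_j(x)+p_2g_j(y)\big).$$

With $q=q_S(x,y)=\mathbb E(p_1^2+p_2^2)$, we have $\mathbb E\langle\Delta,V\rangle\ge\mu\|\Delta\|^2+\Lambda q$ and $\mathbb E\|V\|^2\le6L\|\Delta\|^2+24\Lambda^2\rho^2q$. Hence

$$\mathbb E\|\Delta-\eta V\|^2\le(1-\eta\mu)\|\Delta\|^2-\eta\Lambda q.\tag{14}$$

This gives the contraction in (P3). It also bounds the expected sum of the squared shifts by $4a^2r^2/s^2$. The likelihood ratios of the Gaussian shifts therefore satisfy (13).

For (P1), take $f$ smooth and $\|J_0\|=1$. Set $h_k=\langle g_{j_k}(w_k),J_k\rangle$ and

$$J_{k+1}=J_k-\eta\big(\mu_0J_k+(1+s\xi_k)\nabla g_{j_k}(w_k)J_k+4\Lambda h_k\,g_{j_k}(w_k)\big).$$

The computation of (14) applies, with (4) and $q=2J_k^\top C_SJ_k$. It gives $\mathbb E\|J_K\|\le e^{-\mu T/2}$ and $\mathbb E\sum_kh_k^2\le1/(2\eta\Lambda)$. Since $\partial w_{k+1}/\partial\xi_k=-\eta s\,g_{j_k}(w_k)$, Gaussian integration by parts at each step yields

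$$\langle\nabla P_Tf(w_0),J_0\rangle=\mathbb E\langle\nabla f(w_K),J_K\rangle-\frac{4\Lambda}s\,\mathbb E\Big[f(w_K)\sum_{k<K}h_k\xi_k\Big].$$

The sum is a centered martingale, so the last term is at most $2\sqrt2\,a\,\sigma(f)/s$ in absolute value. This proves (P1).

The one-step kernels on $S$ and $S'$ differ only when the replaced sample is drawn. Applied to a function $\phi$, they differ by at most $3\eta\rho\operatorname{Lip}(\phi)/n$. Telescoping gives

$$|\mathbb Ef(w_K)-\mathbb Ef(w_K')|\le\frac{3\eta\rho}n\sum_{k\ge0}\operatorname{Lip}(P_{\eta k}f).$$

Lemma 1 and Kantorovich duality complete the proof. □

**Remark 1** (Special cases and necessity).

1. If $e^{\Lambda l_0}$ is convex, as for the Cauchy loss, Proposition 1(i) applies with $\gamma=0$. For $m\ge1$ and $\eta LT\le1$, the diffusion with $\vartheta=0$ is then $C\Theta$-stable. This is the convex rate $\rho T/n$ multiplied by $1+\sqrt{\Lambda/\eta}$.
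2. By Proposition 1(iii), Theorem 1(ii) covers every smooth non-convex loss with weight decay on datasets with uniformly non-degenerate noise.
3. Some hypothesis linking noise and curvature is needed. Let $d=1$, $\mu_0=0$ and $w_0=0$. Let all the losses equal $-w^2/2$ on $[0,1]$ and decrease on $[0,\infty)$. Plain SGD stays at $0$. If one loss is replaced by $-w$, it passes $1$ within time $O(\log(1/\eta))$ of the first visit to that sample. Extending the losses by zero to $w<0$ makes them monotone. So quasi-convexity with merely Lipschitz gradients is not enough either.

## 3 Consequences for stability and generalization

Put

$$X=\frac{T^{5/2}}{n\sqrt\eta}=T^2\sqrt{\frac mn}.$$

**Corollary 1** (Polynomial stability). *Let $\mu_0=0$, $T\ge1$ and $m\ge1$. Assume $\nu T\le1/2$, which always holds for quasi-convex losses. There is a constant $C_0$, depending only on $\rho,\ell,M$, such that*

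$$\beta_n^{(2)}(T)\le C_0X\quad\text{for (1) with }\vartheta=0,\qquad\beta_n^{(1)}(T)\le C_0X\Big(1+\frac{T^2}m\Big)\quad\text{for plain SGD}.$$

*Proof.* Since $\eta T=T^2/(mn)\le X$, we may assume $X\le1$ and $2\eta LT\le1$. Proposition 1(ii) gives $\mathrm N(-1/T,\Lambda)$ for $\vartheta=0$, with $\Lambda=8M^2T^3$. Thus $\Theta=O(X)$, and Theorem 1(i) gives the first bound.

For plain SGD, append $n$ zero losses to both datasets and run $2K$ steps. Let $F=\frac1n\sum_jg_jg_j^\top$. The enlarged dataset has empirical risk $\hat R_S/2$ and centered covariance $F/2-\bar g\bar g^\top/4\succeq F/4$. It therefore satisfies $\mathrm N(-1/(2T),2\Lambda)$ with $\vartheta=1$. Theorem 2(i), at time $2T$, gives the stated bound for the enlarged runs.

An enlarged run is an original run stopped after $K'\sim\operatorname{Bin}(2K,\frac12)$ steps. Replacing $K'$ by $K$ changes each expectation by at most $\eta\rho\sqrt{K/2}\le\rho X$. □

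In particular, if $T$ is polylogarithmic in $n$, plain SGD remains uniformly stable for $n^{1-\varepsilon}$ passes, in any dimension.

**Corollary 2** (Time-uniform bound). *Assume $\mu_0>\nu$. For quasi-convex losses, any $\mu_0>0$ will do. Put $\mu=(\mu_0-\nu)/2$, and let*

$$\eta\le\min\Big\{\frac\mu{6L},\frac{\mu^3}{24M^2\rho^2}\Big\}.$$

*Then $\sup_T\beta_n^{(2)}(T)\le\Gamma/n$ for (1) with $\vartheta=0$, and $\sup_T\beta_n^{(1)}(T)\le\Gamma_s/n$ for (2) with $0<s\le1$. The constants do not depend on $n$ or $d$.*

*Proof.* Apply Proposition 1(ii) with $\gamma=\mu$, and then Theorems 1(ii) and 2(ii). □

**Corollary 3** (Expected generalization gap). *Let $S\sim\mathscr D^n$, and let $w$ be the state at time $T$. Suppose that $f(\cdot,z)\in\mathcal F_r$ takes values in $[0,1]$ for every $z$. Then*

$$\Big|\mathbb E\Big[\mathbb E_{z\sim\mathscr D}f(w,z)-\frac1n\sum_if(w,z_i)\Big]\Big|\le\beta_n^{(r)}(T).$$

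*Proof.* As in [1, 9], let $w^{(i)}$ be the state obtained when $z_i$ is replaced by an independent copy. By exchangeability the gap equals $\frac1n\sum_i\mathbb E[f(w^{(i)},z_i)-f(w,z_i)]$. Condition on the two datasets and apply Definition 2. □

**Theorem 3** (Lower bounds).

(i) (The rate is sharp.) *Let $n$ be large, $\log^2n\le T\le n^{1/3}$, $m\ge1$ and $\mu_0=0$. For (1), and likewise for plain SGD, there are four monotone losses on $\mathbb R$ with $\rho,\ell,M\le C$ such that*
$$\beta_n^{(1)}(T)\ge\beta_n^{(2)}(T)\ge\frac{c\,\min\{1,X\}}{\log^{5/2}n}.$$

(ii) (The noise is needed.) *Let $l_0(w,z)=1/(1+e^{zw-1})$ for $w\in\mathbb R$ and $z=\pm1$. Let $0\le\mu_0\le1/20$ and $n\ge2$. Run gradient flow from $0$ for any time $T\ge C\log n$. Then two adjacent datasets give outputs at distance at least $c$. For uniformly distributed $z$, the expected generalization gap is at least $c/\sqrt n$.*

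*Proof.* (i) Fix a smooth, odd, compactly supported function $\chi$ with $\chi(w)=w$ on $[-2,2]$ and $|\chi|\le3$. For $0<\gamma\le1/3$, define four losses by

$$-l_0'=\gamma\chi\pm(\gamma^2+\chi^2),\qquad-l_0'=\gamma\chi\pm1 .$$

None of these derivatives changes sign, and $\rho,\ell,M\le C$.

Let $k$ be the least integer with the parity of $n$ such that $k\ge C_1\log^{5/2}n\cdot\max\{1,1/X\}$, where $C_1$ is a large absolute constant. Put $\theta=k/n$. Uniformly in the stated range, $\theta T\to0$ and $\eta T\to0$ as $n\to\infty$. Let $S^\pm$ contain $k$ copies of the loss with $-l_0'=\gamma\chi\pm1$, and $(n-k)/2$ copies of each of the first two losses. Start at $0$. On $S^+$ and for $|w|\le2$, the mean of $-l_0'$ is $\gamma w+\theta$, and its second moment is at most $5(\theta+\gamma^4+w^4)$.

Put $r=\theta/\gamma$. Let $\Phi(t)=e^{\gamma t}$ for the diffusion, and $\Phi(t)=(1+\eta\gamma)^{t/\eta}$ for SGD, which we index here by time. At $\gamma=1/T$ we have $r\Phi(T)\le e\theta T<1$. At $\gamma=2\log n/T$ we have $\Phi(T)\ge n$, so $r\Phi(T)>1$. Choose $\gamma$ between these values with $r\Phi(T)=1$.

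Let $Z_t=(w_t+r)/\Phi(t)$, and let $\tau$ be the first time at which $|Z_t-r|\ge r/4$. Before $T\wedge\tau$ we have $|w_t|\le\frac54r\Phi(t)\le2$, so the stopped process is a martingale. Summing its conditional variances gives

$$\mathbb E(Z_{T\wedge\tau}-r)^2\le\frac{C\eta}\gamma(\theta+\gamma^4+r^2).$$

By Chebyshev's inequality, for $C_1$ and then $n$ large enough,

$$\mathbb P(\tau\le T)\le C\Big(\frac{\eta\gamma}\theta+\frac{\eta\gamma^5}{\theta^2}+\frac\eta\gamma\Big)\le C\Big(\frac{\log n}{mk}+\frac{\log^5n}{X^2k^2}+\eta T\Big)\le\frac14 .$$

As $r\le\theta T\le1/4$, on $S^+$ we have $w_T\ge1/2$ with probability at least $3/4$. By symmetry, on $S^-$ we have $w_T\le-1/2$ with the same probability.

Take a smooth nondecreasing $f\in\mathcal F_2$ that equals $0$ on $(-\infty,-\frac12]$ and a constant $c\le1$ on $[\frac12,\infty)$. Its expectations on $S^+$ and $S^-$ differ by at least $c/2$. These datasets are joined by $k$ replacements, and one of them changes the expectation by at least $c/(2k)$.

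(ii) Write $l_0(w,z)=U(w)+zV(w)$, with $U$ even and $V$ odd. Then $V'<0$ and $U''(0)<-0.09$. Let $\bar z$ be the sample mean. If $\bar z>0$, then $\dot w\ge c(w+\bar z)$ on some fixed interval $[0,r_0]$. Since $\bar z\ge1/n$, we get $w_T\ge r_0$ for all $T\ge C\log n$. The case $\bar z<0$ is symmetric, and $w\equiv0$ if $\bar z=0$. This proves the first claim. The gap equals

$$-\mathbb E[\bar z\,V(w_T)]\ge|V(r_0)|\,\mathbb E|\bar z|\ge c/\sqrt n .\qquad\square$$

Thus Corollary 1 is optimal up to logarithms for the diffusion, and for plain SGD when $m\ge T^2$. On the problem in (ii) with $\mu_0>0$, Corollaries 2 and 3 show that the noise lowers the long-run gap from order $n^{-1/2}$ to $O(1/n)$.

**Remark 2** (Worked example: sigmoid classification with batches of fixed size). We apply Theorem 1 to the model of [17], that is, $\vartheta=1$. Let $l_0=\psi(y\langle x,w\rangle)$, where $\|x\|\le1$, $y=\pm1$ and $\psi(u)=1/(1+e^u)$. Take $\rho=\sup|\psi'|$ and $\mu_0>0$. Assume that linear classifiers have error bounded away from zero: $\mathbb P(y\langle x,v\rangle\le0)\ge2p_0>0$ for all unit vectors $v$.

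Put $\Lambda=8M^2/\mu_0^3$ and $\varepsilon^2=\mu_0/(16\Lambda\rho^2)$. The margin bound [16, Ch. 5] states that, with probability at least $1-\delta$, every unit vector $v$ satisfies

$$\tfrac1n\#\{j:y_j\langle x_j,v\rangle\le\varepsilon\}\ge\mathbb P(y\langle x,v\rangle\le0)-\frac2{\varepsilon\sqrt n}-\sqrt{\frac{\log(1/\delta)}{2n}} .$$

For $n\ge16/(\varepsilon p_0)^2$, the left side is therefore at least $p_0$ for all $v$, outside an event of probability $e^{-np_0^2/2}$. In that case at least $p_0n$ of the numbers $\langle g_j(w),v\rangle$ are $\ge-\rho\varepsilon$, and at least $p_0n$ are $\le\rho\varepsilon$. Hence $v^\top C_Sv\ge p_0\max\{|\langle\bar g,v\rangle|-\rho\varepsilon,0\}^2$, and

$$\tfrac1n\textstyle\sum_jg_jg_j^\top\preceq(1+2/p_0)\,C_S+2\rho^2\varepsilon^2I .$$

By Proposition 1(ii), $S$ then satisfies $\mathrm N(\mu_0/4,(1+2/p_0)\Lambda)$ with $\vartheta=1$. For $\eta\le\mu_0/(8L)$, Theorem 1(ii) and the proof of Corollary 3 bound the expected gap by $\Gamma/n+e^{-np_0^2/2}$. This holds for all $T$ and all $d$, including $d\gg n$.

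**Remark 3** (Wide networks). Let $l_0=\psi(F(w,x),y)$, where $\psi(\cdot,y)$ is quasi-convex with bounded derivatives. If $\langle\nabla l_0,v\rangle=0$, then either $\langle\nabla F,v\rangle=0$, or $\psi'=0$ and $\psi''\ge0$. So $\nu\le\sup|\psi'|\cdot\sup\|\nabla_w^2F\|$.

Consider the network $F=W^{-1/2}\sum_{r=1}^W\pm\tanh\langle w_r,x\rangle$ with $\|x\|\le1$. Here $\nu=O(W^{-1/2})$ on the whole parameter space, and $\rho,\ell,M$ are bounded independently of $W$. Corollary 2 therefore applies at every width above a constant multiple of $\mu_0^{-2}$, even though the Hessian of the loss can have negative eigenvalues of order one.

## 4 Discussion and limitations

The length $1/a=\sqrt{\eta/\Lambda}$ explains the role of the learning rate. Two runs much closer than this length can be held together by a change of the noise that is statistically almost undetectable. Replacing one sample displaces the trajectory by about $\rho T/n$. The ratio of the two lengths is the leading term of $\Theta$.

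**Relation with discrete SGD.** Theorem 2 is proved directly for the iterates and uses no diffusion approximation. The factor $1+T^2/m$ in Corollary 1 arises because plain SGD can only be steered by exchanging whole samples. A random step length allows arbitrarily small corrections, which is what makes the time-uniform argument work.

**Comparison of the bounds.** Table 1 lists the rates.

*Table 1: Stability bounds, with $T$ the sum of the step sizes and $m$ the number of passes.*

| Result | Losses | Noise | Bound |
|---|---|---|---|
| [9] | convex | SGD | $T/n$ |
| recursion of [9] | smooth | SGD | $e^{\ell T}/n$ |
| [18] | bounded, Lipschitz | injected, full rank | $\sqrt T/n$ |
| [4], continuous time | dissipative | injected, full rank | $1/n$, all $T$ |
| [17] | strongly convex | gradient covariance | $1/n+\sqrt{\eta/n}$, all $T$ |
| Corollary 1 | quasi-convex | gradient covariance, $\vartheta=0$ | $T^2\sqrt{m/n}$ |
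| Corollary 1 | quasi-convex | plain SGD | $T^2\sqrt{m/n}\,(1+T^2/m)$ |
| Corollary 2 | quasi-convex, weight decay | $\vartheta=0$, or random step lengths | $1/n$, all $T$ |

The results have the following limitations.

- The time-uniform constants are exponential in $1/\eta$, as is usual for non-convex arguments based on mixing. We do not claim that this dependence is optimal. The constants in Corollary 1 have no such factor.
- For plain SGD we prove only finite-horizon bounds, and we treat batches of size one.
- For linear models, Rademacher complexity gives a gap of order $T/\sqrt n$, so the contribution of Corollary 1 there is stability itself. For general quasi-convex losses this alternative is unavailable, since dimension-free uniform convergence already fails for smooth convex losses [5].
- Remark 3 concerns wide networks in the $W^{-1/2}$ scaling. Networks whose level sets are strongly concave are not covered.

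## Conclusions

The stability of SGD and of its diffusion is controlled by the Hessian plus a multiple of the noise covariance. For smooth quasi-convex losses and Poisson batches, the second term compensates the negative curvature on every dataset, up to an arbitrarily small remainder. This gives dimension-free $O(1/n)$ stability at all times under weight decay, and the sharp polynomial rate $T^{5/2}/(n\sqrt\eta)$ without it. Gradient flow has neither property. A time-uniform bound for plain SGD under the same condition remains open.

## References

[1] O. Bousquet, A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res. **2** (2002) 499–526.

[2] O. Butkovsky, A. Kulik, M. Scheutzow, *Generalized couplings and ergodic rates for SPDEs and other Markov models*, Ann. Appl. Probab. **30** (2020) 1–39.

[3] K.D. Elworthy, X.-M. Li, *Formulae for the derivatives of heat semigroups*, J. Funct. Anal. **125** (1994) 252–286.

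[4] T. Farghly, P. Rebeschini, *Time-independent generalization bounds for SGLD in non-convex settings*, Adv. Neural Inf. Process. Syst. **34** (2021).

[5] V. Feldman, *Generalization of ERM in stochastic convex optimization: The dimension strikes back*, Adv. Neural Inf. Process. Syst. **29** (2016).

[6] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier **13** (1963) 203–210.

[7] M. Hairer, J.C. Mattingly, *Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing*, Ann. of Math. **164** (2006) 993–1032.

[8] M. Hairer, J.C. Mattingly, M. Scheutzow, *Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations*, Probab. Theory Related Fields **149** (2011) 223–259.

[9] M. Hardt, B. Recht, Y. Singer, *Train faster, generalize better: Stability of stochastic gradient descent*, PMLR **48** (2016) 1225–1234.

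[10] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry, *Temperature is all you need for generalization in Langevin dynamics and other Markov processes*, Adv. Neural Inf. Process. Syst. **38** (2025). arXiv:2505.19087.

[11] N.V. Krylov, *Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes*, Electron. J. Probab. **9** (2004) 615–633.

[12] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[13] I. Kuzborskij, C.H. Lampert, *Data-dependent stability of stochastic gradient descent*, PMLR **80** (2018). arXiv:1703.01678.

[14] Q. Li, C. Tai, W. E, *Stochastic modified equations and adaptive stochastic gradient algorithms*, PMLR **70** (2017).

[15] W. Ma, Y. Sui, J. Teng, B. Wang, J. Xu, J. Yang, *Generalization bounds of stochastic gradient descent in homogeneous neural networks*, arXiv:2602.22936 (2026).

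[16] M. Mohri, A. Rostamizadeh, A. Talwalkar, *Foundations of Machine Learning*, 2nd ed., MIT Press, 2018.

[17] F. Morlando, *Uniform stability of noisy gradient dynamics with dataset-dependent diffusion and learning-rate scaling*, J. Math. Model. (2026). DOI: 10.22124/jmm.2026.35699.3352.

[18] W. Mou, L. Wang, X. Zhai, K. Zheng, *Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints*, PMLR **75** (2018) 605–638.

[19] Q. Zhang, A. Cutkosky, *Random scaling and momentum for non-smooth non-convex optimization*, PMLR **235** (2024).

[20] L. Zhu, M. Gürbüzbalaban, A. Raj, U. Şimşekli, *Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent*, Adv. Neural Inf. Process. Syst. **36** (2023).
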